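# Identifiability of Spatially Varying Causal Structure under Gene-Specific Spatial Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The unexplained variation of a gene's expression can change across a tissue, and it need not change in the same way for every gene. The SpaDAG model of Back and Choi (2026) is known to identify a causal directed acyclic graph at each location when the error variances are constant over space, up to a factor shared by all genes. We remove this assumption and give each gene its own unknown variance field. Under a weak condition on these fields, met by log-spline variances among others, a single triangle of the mesh without a reversible edge makes the whole model identifiable. With no condition on the fields, we obtain an exact criterion: the model is identifiable for almost all effect sizes if and only if no edge is reversible on every triangle. Identifiability therefore holds with probability one under the SpaDAG prior, whatever the variance fields. Only means and covariances are used, and neither the mesh nor the spline degree has to be known. On a known mesh, a least-squares procedure recovers the graphs consistently without estimating the variances.

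## 1 Introduction

**Scientific background.** A spatial transcriptomics experiment records gene expression together with position, so one can ask where in a tissue one gene regulates another. Back and Choi (2026) address this question with SpaDAG. It is a linear structural equation model (SEM) whose coefficients are splines on a triangulation, with a directed acyclic graph (DAG) on each triangle. Their main theorem states that these graphs are identifiable when each error variance is constant over space and the coefficients vary on at least one triangle. They point out that the result does not cover noise levels that change differently for different genes. They also note that cell composition and sequencing depth make changing noise levels plausible in real tissue.

**Motivating example: two genes.** Let $X_1=\epsilon_1$ and $X_2=\beta(s)X_1+\epsilon_2$ at location $s$, with error variances $\sigma_1^2$ and $\sigma_2^2$. The regression of $X_1$ on $X_2$ has slope and residual variance

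$$
\frac{\beta\sigma_1^2}{\sigma_2^2+\beta^2\sigma_1^2}
\qquad\text{and}\qquad
\frac{\sigma_1^2\sigma_2^2}{\sigma_2^2+\beta^2\sigma_1^2}.
\tag{1}
$$

The usual argument rejects the backward model because the second quantity changes with $s$ (Ni, 2026, Section 8.3). That argument is lost once variances may change. The slope, however, remains informative. For a strong effect it approaches $1/\beta(s)$ whatever the variances are, and the reciprocal of a non-constant polynomial is not a polynomial. We show that this asymmetry applies at almost every effect size and to any number of genes.

**Heterogeneous causal structure and existing methods.** The closest results are those of Back and Choi (2026) and Zhou et al. (2022, 2023). All of them rely on an error covariance that does not change with the covariate, apart from a common factor. Huang et al. (2019) prove identifiability for autoregressive coefficients with fixed noise, and report only empirical evidence for changing noise. Identification through heteroscedasticity classically makes the opposite assumption, that the coefficients are fixed (Rigobon, 2003; Milunovich, 2026).

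Some methods let both coefficients and variances change. They require the mechanisms to change independently across domains (Ghassami et al., 2018; Huang et al., 2020), or require paired observations with correlated errors (Heurtebise et al., 2025). Location-scale models instead treat a variance that depends on the parents of a node (Immer et al., 2023; Xia et al., 2026). None of these results covers unknown variance fields that may depend on location, and on one another, in any way.

**Our contribution.** Theorem 1 contains the identifiability theorem for SpaDAG as a special case. It weakens the assumptions on both the variances and the coefficients, and gives uniqueness in a much larger class of models. Theorem 2 drops every assumption on the variances and gives a necessary and sufficient condition for generic identifiability. Proposition 1 determines which coefficient bases, splines or not, permit identification under unrestricted noise. Theorem 3 provides a consistent estimator.

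Several of our tools are standard. The principle that a backward model leaves the assumed function class appears in Hoyer et al. (2009). We attach a model to each ordering as in Raskutti and Uhler (2018), prove genericity by exhibiting one good parameter value as in Meek (1995), and reverse single edges in the spirit of Chickering (1995).

Section 2 gives the model and the identifiability results, Section 3 the estimator, and Section 4 the limitations. All proofs are in the Supplementary Material, Sections S1–S6.

## 2 Spatially varying causal DAGs with spatially varying noise

### 2.1 The model

Let $\Omega\subset\mathbb R^2$ be a connected polygonal domain, the union of finitely many closed triangles, and let $\mathcal V=\{1,\ldots,p\}$ index the genes. At location $s\in\Omega$,

$$
X=\alpha(s)+B(s)X+\epsilon,\qquad
\mathbb E(\epsilon\mid s)=0,\qquad
\operatorname{Cov}(\epsilon\mid s)=D(s)=\operatorname{diag}\{\sigma_j^2(s)\}.
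\tag{2}
$$

The baselines $\alpha_j$ are arbitrary real functions, and the variances $\sigma_j^2$ are arbitrary positive functions. The matrix $B=(\beta_{jk})$ is continuous on $\Omega$ and polynomial on each triangle $K$ of some triangulation $\mathcal T$. The graph $G_K$ contains $k\to j$ when $\beta_{jk}$ is not identically zero on $K$, and each $G_K$ is acyclic. No ordering is shared across triangles. SpaDAG is the case of constant $D$, Gaussian errors and spline baselines.

Two models are *equivalent* if they give the same mean and covariance of $X$ at every location. For Gaussian errors this means the same conditional distributions. A model is *identifiable* if every equivalent model has the same $(\alpha,B,D)$, and hence the same local edges. The rival model may use any triangulation, any polynomial degree, and any baselines and variances. It need not be faithful or sparse.

### 2.2 Identifiability

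Some restriction on the coefficients is unavoidable. If both they and the variances were free, regression along any ordering of the genes would give an equivalent model. We first determine how little restriction is needed, for a single DAG.

Let $\mathcal U$ be any set of locations, and let $\mathcal H$ be a finite-dimensional space of real functions on $\mathcal U$ that contains the constants. Consider models (2) on $\mathcal U$ that have one DAG and all coefficients in $\mathcal H$, with arbitrary baselines and variances.

**Condition 1.** *$\mathcal H$ is not the space of all functions that are constant on the blocks of some finite partition of $\mathcal U$.*

**Proposition 1.** *Let $G$ be a DAG with edge set $\mathcal E\neq\emptyset$.*

*(a) Under Condition 1, for any variance functions, the model is identifiable within this class for Lebesgue-almost every $(\beta_e)\in\mathcal H^{\mathcal E}$.*

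*(b) If Condition 1 fails and the variances lie in $\mathcal H$, no model with $B\not\equiv0$ is identifiable.*

Thus cluster-wise constant coefficients are the only basis that fails. If $\mathcal H$ separates the points of $\mathcal U$, Condition 1 says exactly that $|\mathcal U|>\dim\mathcal H$. For affine coefficients in the plane, the distributions at any four distinct locations suffice, and those at three non-collinear locations do not.

We now return to the triangulation.

**Definition.** An edge $k\to j$ of $G_K$ is *reversible on $K$* if all of the following hold:

1. $\beta_{jk}$ is constant on $K$;
2. the edge is the only directed path from $k$ to $j$ in $G_K$;
3. $\sigma_j^2/\sigma_k^2$ is constant on $\Omega$.

The third requirement parallels the proportional-variance obstruction known for fixed coefficients (Milunovich, 2026).

**Condition 2.** *No ratio $\sigma_j^2/\sigma_k^2$ agrees, on a non-empty open subset of $\Omega$, with a rational function that takes a negative value somewhere in $\mathbb R^2$.*

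Condition 2 holds if $\sigma_j^2=c\,h_j$, where $c$ is any positive function and, inside each triangle, $h_j$ is the restriction of a non-negative real-analytic function on $\mathbb R^2$ (Section S3). This includes constant variances and variances that differ between triangles. It also includes the exponential, softplus or square of a spline. At the other extreme, Condition 2 holds when the ratios for distinct genes are nowhere differentiable.

**Theorem 1.** *Suppose that the true variances satisfy Condition 2 and that some triangle $K_0$ has no reversible edge. Then the model is identifiable: the graphs $G_K$ for all $K\in\mathcal T$, the coefficients, the baselines and the variance fields are determined.*

Back and Choi (2026) assume that $\sigma_j^2(s)=c(s)\sigma_j^2$, which implies Condition 2. They also assume that on some triangle $K_0$, the sum $\sum_{j\in S}\beta_{j\ell}^2/\sigma_j^2$ is non-constant for every node $\ell$ and every non-empty set $S$ of its children. Taking $|S|=1$ shows that no edge is reversible on $K_0$, so their theorem for SpaDAG follows. In their argument, shared variances carry information from $K_0$ to the other triangles. Here continuity of the coefficients plays that role.

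To dispense with Condition 2, we let the effect sizes vary. Let $\mathcal E$ be the set of edges present on at least one triangle. For $t\in\mathbb R^{\mathcal E}$, let $B_t$ have entries $t_e\beta_e(s)$, so that each coefficient surface is multiplied by one number.

**Theorem 2.** *Let $(\alpha,B,D)$ be any model, with no condition on $D$.*

*(a) If no edge is reversible on every triangle, then $(\alpha,B_t,D)$ is identifiable for Lebesgue-almost every $t$.*

*(b) If some edge is reversible on every triangle, then $(\alpha,B_t,D)$ is not identifiable for any $t$ with non-zero entries. The rival can be chosen with the same triangulation and degree, and with each variance field a constant multiple of the original.*

By (b), the only generic obstruction is one that is already present under constant variances. Allowing arbitrary noise fields creates no new one.

Both proofs study the matrix $M(s)=\{I-B'(s)\}\{I-B(s)\}^{-1}$, which maps the true errors to those of a rival with coefficients $B'$. This matrix and its inverse are piecewise polynomial. We show that $M$ must be constant, and that a constant $M\neq I$ reveals a reversible edge.

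### 2.3 Sharpness of the conditions

**Example 1.** Take two genes with zero baselines and a non-constant spline $\beta_{21}=\beta$ with $|\beta|<1$. Set $\sigma_1^2=1$ and $\sigma_2^2=1-\beta^2$. No edge is reversible. Yet both genes have variance one and their covariance is $\beta$, so exchanging them gives an equivalent model. Hence Condition 2 cannot be omitted from Theorem 1. The null set in Theorem 2 cannot be omitted either, and it must be allowed to depend on the variances.

**Example 2.** Let $\Omega$ consist of triangles $K_1,K_2$ with a common side, and let $h_i$ be the hat function of the unshared vertex of $K_i$. With unit error variances, take $X_1=\epsilon_1$, $X_2=\epsilon_2$ and

$$
X_3=X_1+X_2+h_2X_4+\epsilon_3,\qquad X_4=X_1-X_2+h_1X_3+\epsilon_4 .
$$

The reversible edges are $1\to3$ and $2\to3$ on $K_1$, and $1\to4$ and $2\to4$ on $K_2$. None is reversible on both triangles. Put $Y_3=X_3-h_2X_4$ and $Y_4=X_4-h_1X_3$. The four variables

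$$
Y_3,\qquad Y_4,\qquad X_1-\tfrac13(Y_3+Y_4),\qquad X_2-\tfrac13(Y_3-Y_4)
$$

are uncorrelated, so they are the errors of an equivalent model in which genes 1 and 2 are sinks. The hypothesis on $K_0$ in Theorem 1 therefore cannot be weakened to that of Theorem 2(a), even for constant variances.

### 2.4 Identifiability under the SpaDAG prior

SpaDAG expands each coefficient in a continuous nodal basis $\{\psi_h\}$ of degree $d\ge1$, and marks each nodal value as active or zero. An edge belongs to $G_K$ when it is active at some node of $K$. A configuration of indicators is *admissible* if all these graphs are acyclic. Given the configuration, the active values have a Gaussian density.

**Corollary 1.** *Suppose that, given an admissible configuration, the active nodal values have a Lebesgue density.*

*(a) For any fixed variance fields and baselines, the model is identifiable with probability one.*

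*(b) Suppose also that the baselines are splines in the same basis, whose nodal values have a density given the coefficients. Then, with probability one, the following holds for all variance fields simultaneously: no other model whose baselines are piecewise polynomial of degree at most $d$ is equivalent to the true one.*

In (b) the variances may even be chosen after the coefficients, as they were in Example 1.

## 3 Estimation without a variance model

Suppose that the triangulation and the degree $d$ are known. For a triangle $K$, a set $W\subseteq\mathcal V$ and a gene $\ell\in W$, let $\widehat R_m(\ell,W)$ be the minimum, over polynomials $a,c_k$ of degree at most $m$, of the sample mean of

$$
\Big\{X_\ell-a(s)-\sum_{k\in W\setminus\{\ell\}}c_k(s)X_k\Big\}^2
$$

over the observations in $K$. Put $\widehat\Gamma(\ell,W)=\widehat R_d(\ell,W)-\widehat R_{3d}(\ell,W)$, the gain from raising the degree.

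We remove sinks one at a time, as in Peters et al. (2014), with $\widehat\Gamma$ as the criterion. On each triangle, start from $W=\mathcal V$ and repeat the following steps until $W$ is empty.

1. Choose $\ell\in W$ that minimizes $\widehat\Gamma(\ell,W)$.
2. Keep its degree-$d$ fit as the equation of $\ell$. Set to zero each $c_k$ whose coefficient vector has norm at most $n^{-1/4}$.
3. Remove $\ell$ from $W$.

This takes $p(p+1)$ least-squares fits per triangle. For affine coefficients, it compares affine fits with cubic ones.

**Theorem 3.** *Fix an admissible configuration and baselines of degree at most $d$ on each triangle. Fix a joint law of $(s,\epsilon)$ that satisfies (2) and $\mathbb E\|\epsilon\|^4<\infty$, and under which $s$ has a density giving every triangle positive probability. For almost every choice of active nodal values, the procedure applied to $n$ independent observations returns all the $G_K$ with probability tending to one. It estimates the coefficients and baselines with uniform error $O_P(n^{-1/2})$.*

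The variance fields need only be measurable, and no location has to be sampled twice.

## 4 Discussion

Constant error variances are not needed to identify spatially varying causal DAGs. The spline representation of the coefficients already orients the edges, and Theorem 2 describes exactly when it generically fails to do so.

Our results retain acyclicity and causal sufficiency at each location, and they take locations as observed. They therefore do not subsume the results on confounding of Zhou et al. (2022) or on latent pseudotime of Zhou et al. (2023). Additive measurement error is also not covered. Unlike the constant-variance argument, ours needs a restricted class of coefficient functions, as any argument with free variances must. Finally, Theorem 3 is asymptotic with $p$ and the mesh fixed. Its fits need far more observations per triangle than the kidney section of Back and Choi (2026) provides, so a sparse or Bayesian version would be needed for such data.

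# Supplementary Material

## S1 Preliminaries

We write $\mathcal P_m$ for the polynomials of degree at most $m$. We use three elementary facts:

- a polynomial is determined by its values on an open set;
- a non-zero polynomial vanishes only on a null set;
- a product of polynomials is a non-zero constant only if each factor is.

A set of nodes is *ancestral* if it contains the parents of its members. In Sections S1–S5, covariances are conditional on location and $X$ is centered. Put $A=(I-B)^{-1}=\sum_{r<p}B^r$, so that $X=A\epsilon$. The entry $A_{ji}$ is the sum, over directed paths from $i$ to $j$, of the product of the coefficients along the path.

**Orderings.** For an ordering $\pi$ of $\mathcal V$, let row $j$ of $B^\pi(s)$ hold the coefficients of the linear regression of $X_j$ on its predecessors. The residual vector is $M^\pi\epsilon$, where $M^\pi=(I-B^\pi)A$, and its components are uncorrelated. Thus $B^\pi$, with the residual variances and the baseline $M^\pi\alpha$, reproduces the mean and covariance of $X$.

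Conversely, suppose that $\pi$ is a topological ordering of an equivalent model at $s$. Each error of that model is uncorrelated with the preceding variables, so its coefficient matrix at $s$ is $B^\pi(s)$. In particular, $B^\pi=B$ and $M^\pi=I$ when $\pi$ is topological for the true graph.

**Rivals.** For an equivalent model $(\alpha',B',D')$, put $M=(I-B')A$ and $N=M^{-1}=(I-B)A'$. Then $\alpha'=M\alpha$ and $D'=MDM^\top$, so the two models coincide if and only if $M\equiv I$. From $MD=D'N^\top$,

$$
M_{jk}\,\sigma_k^2=\sigma_j'^2\,N_{kj}.
\tag{S1}
$$

The same identity holds for $M^\pi$ and its inverse $N^\pi$, with the residual variances in place of $D'$. Applying (S1) to the entries $(j,j)$ and $(j,k)$ gives the following.

> **(S2)** If $M$ is constant on $\Omega$, with $M_{jj}\ne0$ and $M_{jk}\neq0$, then $\sigma_k^2/\sigma_j^2$ is constant on $\Omega$.

A *cell* is a non-empty intersection of the interior of a true triangle with the interior of a rival triangle. There are finitely many cells, and their union is dense in $\Omega$. On a cell $C$, the matrices $M$ and $N$ are polynomial, and $M=M^{\pi_C}$ for a topological ordering $\pi_C$ of the rival graph there. Since $M$ is continuous and $\Omega$ is connected, we also have the following.

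> **(S3)** If $M$ is constant on each cell, it is constant on $\Omega$.

**Lemma S1.** *Let $B$ be supported on a DAG $G$, and let $\pi$ not be topological for $G$. Let $j$ be the first node of $\pi$ that precedes one of its parents, and let $S$ be the set of its predecessors. Then $M^\pi_{ji}=0$ for $i\in S$, and $M^\pi_{ji}=A_{ji}$ for $i\notin S$. Moreover, $j$ has a parent $k\notin S$, depending only on $G$ and $\pi$, such that $k\to j$ is the only directed path from $k$ to $j$. In particular, $M^\pi_{jj}=1$ and $M^\pi_{jk}=\beta_{jk}$.*

*Proof.* The set $S$ is ancestral, so $X_S$ and $\epsilon_S$ have the same span. The residual of $X_j$ is therefore $\sum_{i\notin S}A_{ji}\epsilon_i$.

Among the parents of $j$ outside $S$, let $k$ be the last in a fixed topological ordering of $G$. A longer path from $k$ to $j$ would enter $j$ through a parent that is a proper descendant of $k$. That parent lies outside $S$, because $S$ is ancestral. This contradicts the choice of $k$. ∎

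Call a function of $t\in\mathbb R^q$ *regular* if it is a ratio of polynomials whose denominator has no real zero. Suppose that $B$ depends linearly on $t$ and is supported on a fixed DAG. Then, at each location, the entries of $B^\pi$, $M^\pi$ and $N^\pi$ are regular in $t$. Indeed, their denominators are products of principal minors of a positive definite covariance matrix.

**Lemma S2.** *A finite-dimensional space $\mathcal H$ of functions on a set $\mathcal U$ is closed under pointwise limits. If $F(u;t)$ is regular in $t$ for each $u$, then $\{t:F(\cdot\,;t)\in\mathcal H\}$ is either $\mathbb R^q$ or a null set.*

*Proof.* Choose points $u_a$ and a basis $g_a$ of $\mathcal H$ such that $g_a(u_b)=\mathbf 1\{a=b\}$. A function $F$ lies in $\mathcal H$ if and only if $F(u)=\sum_aF(u_a)g_a(u)$ for every $u$. These equations are preserved by pointwise limits. For $F(\cdot\,;t)$, each of them is equivalent to a polynomial equation in $t$, which holds either identically or on a null set. ∎

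For a function $f$, let $f^+=1/f$ where $f\neq0$, and $f^+=0$ elsewhere.

**Lemma S3.** *Let $B$ depend linearly on $t$ and be supported on a fixed DAG over $\mathcal U$. Suppose that, for some value of $t$, $\beta_{jk}=f$ and all other coefficients vanish, where $f^+\notin\mathcal H$. If $\pi$ places $j$ before $k$, then $B^\pi_{kj}\in\mathcal H$ only for a null set of $t$.*

*Proof.* Otherwise $B^\pi_{kj}\in\mathcal H$ for all $t$, by Lemma S2. Multiply the given value of $t$ by $\tau$. By (1),

$$
\tau B^\pi_{kj}=\frac{\tau^2f\sigma_k^2}{\sigma_j^2+\tau^2f^2\sigma_k^2}\longrightarrow f^+
$$

pointwise as $\tau\to\infty$. Hence $f^+\in\mathcal H$, a contradiction. ∎

## S2 Proof of Proposition 1

(a) We first show that some $f\in\mathcal H$ has $f^+\notin\mathcal H$. Suppose not. For every $f\in\mathcal H$, the functions

$$
\tau^{-2}\{(1-\tau f)^+-1-\tau f\}
$$

then lie in $\mathcal H$, and they converge pointwise to $f^2$ as $\tau\to0$. So $\mathcal H$ is closed under squares, and hence under products.

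The powers of any $f\in\mathcal H$ are now linearly dependent, so $f$ takes finitely many values. The indicators of its level sets are polynomials in $f$ and lie in $\mathcal H$. Take the common refinement of the level sets of a basis of $\mathcal H$. Its block indicators lie in $\mathcal H$, and every member of $\mathcal H$ is constant on its blocks. This contradicts Condition 1.

Apply Lemma S3, with such an $f$, to each ordering that is not topological for $G$. Outside a finite union of null sets, none of these orderings has all entries of $B^\pi$ in $\mathcal H$. A topological ordering of an equivalent model is therefore topological for $G$, and $B'=B$.

(b) The covariance of $X$ is constant on the blocks of the partition. Hence so is $B^\pi$, for every $\pi$. An ordering that reverses an edge with a non-zero coefficient gives a different equivalent model. ∎

## S3 Proof of Theorem 1

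Fix an equivalent model, a cell $C$ and a row $i$. Regard the restrictions of $M$ and $N$ to $C$ as polynomials on all of $\mathbb R^2$. Let $J=\{j:M_{ij}\not\equiv0\}$, and put $w_j=M_{ij}N_{ji}$ for $j\in J$. Since $MN=I$,

$$
\sum_{j\in J}w_j=1\quad\text{on }\mathbb R^2 .
$$

On $C$, identity (S1) gives $w_j=M_{ij}^2\sigma_j^2/\sigma_i'^2$, so no $w_j$ is the zero polynomial. The set $O$ on which no $w_j$ vanishes is therefore open and dense in $\mathbb R^2$. For $j,k\in J$,

$$
\frac{\sigma_j^2}{\sigma_k^2}=\frac{w_jM_{ik}^2}{w_kM_{ij}^2}\quad\text{on }C\cap O .
$$

By Condition 2, the right side is nowhere negative. At each point of $O$, the $w_j$ thus have a common sign and sum to one, so they lie in $(0,1]$. A polynomial that is bounded on a dense subset of $\mathbb R^2$ is constant. Each $w_j$ is therefore a non-zero constant, and so is its factor $M_{ij}$. Hence $M$ is constant on $C$, and by (S3) it is constant on $\Omega$.

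Suppose that $M\neq I$, and take a cell $C\subset K_0$. The ordering $\pi_C$ is not topological for $G_{K_0}$. Lemma S1 gives an edge $k\to j$ that is the only directed path from $k$ to $j$, with $M_{jj}=1$ and $M_{jk}=\beta_{jk}$ on $C$. So $\beta_{jk}$ is a non-zero constant on $K_0$. By (S2), $\sigma_k^2/\sigma_j^2$ is constant on $\Omega$. The edge is thus reversible on $K_0$, a contradiction. Hence $M\equiv I$. ∎

We also verify the sufficient condition given after Condition 2. Suppose that $h_j/h_k=P/Q$ on an open set, for polynomials $P$ and $Q$. We may take this set to lie inside one triangle. The analytic extensions then satisfy $h_jQ=h_kP$ on $\mathbb R^2$. So $P/Q\ge0$ on the dense set where $h_kQ\neq0$, and by continuity wherever $P/Q$ is defined.

## S4 Proof of Theorem 2

Write $M^\pi(s;t)$ and $N^\pi(s;t)$ for the matrices of the model $(\alpha,B_t,D)$. Let $U$ be an open disc inside a triangle $K$. Call the pair $(U,\pi)$ *persistent* if there is an $m$ such that, for every $t\in\mathbb R^{\mathcal E}$, all entries of $M^\pi(\cdot\,;t)$ and $N^\pi(\cdot\,;t)$ agree on $U$ with members of $\mathcal P_m$.

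**Lemma S4.** *If $(U,\pi)$ is persistent, then for each $t$ the matrix $M^\pi(s;t)$ does not depend on $s\in U$.*

*Proof.* Call a directed path of $G_K$ *backward* if its final node precedes all its other nodes in $\pi$.

*Step 1: backward paths.* Take a backward path of length $r\geq1$ from $k$ to $j$. Let $g$ be the product of the $\beta_e$ along it, and put $\rho=\sigma_k^2/\sigma_j^2$. We show that $g$ and $\rho$ are constant on $U$.

Set $t_e=\tau$ on the path and $t_e=0$ elsewhere. The predecessors of $j$ are then isolated, so the residual of $X_j$ is $X_j$ itself. Thus $M^\pi_{jj}=1$ and $M^\pi_{jk}=\tau^rg$. The residual variance is a polynomial in $\tau$,

$$
V_\tau=\sigma_j^2+\cdots+\tau^{2r}g^2\sigma_k^2 .
$$

By (S1),

$$
N^\pi_{kj}=\tau^rg\,\sigma_k^2/V_\tau,\qquad N^\pi_{jj}=\sigma_j^2/V_\tau .
$$

As $\tau\to\infty$, we have $\tau^rN^\pi_{kj}\to g^+$ pointwise. By Lemma S2, $g^+$ is a polynomial on $U$. Since $gg^+=1$ on a non-empty open set, $g$ is a non-zero constant.

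Next, $\tau^{2r}N^\pi_{jj}\to1/(g^2\rho)$ as $\tau\to\infty$, and $\tau^{-r}N^\pi_{kj}\to g\rho$ as $\tau\to0$. Both $\rho$ and $1/\rho$ are therefore polynomials on $U$, so $\rho$ is constant.

*Step 2: the residuals.* Now let $t$ be arbitrary. For an initial segment $S$ of $\pi$ and $i\in S$, put

$$
\eta_i^S=\epsilon_i+\sum_{k\notin S}P_{ik}^S\,\epsilon_k .
$$

Here $P^S_{ik}$ is the sum of the products of the $t_e\beta_e$ along the paths from $k$ to $i$ that meet $S$ only at $i$.

In the equation of $X_i$, substitute repeatedly the equations of the nodes outside $S$. This shows that $X_i-\eta_i^S$ is a linear combination of the variables $X_{i'}$ with $i'\in S$ a proper ancestor of $i$. Hence $X_S$ and $\{\eta_i^S:i\in S\}$ have the same span. If $j$ is the node that follows $S$ in $\pi$, its residual is therefore the residual of $\eta_j^{S\cup\{j\}}$ on $\{\eta^S_i:i\in S\}$.

Group the nodes into classes whose variances are proportional on $U$. All paths in the definition of $P^S_{ik}$ are backward. By Step 1, each $\eta_i^S$ has constant coefficients and involves only errors from the class of $i$. The same is true of $\eta_j^{S\cup\{j\}}$.

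Variables from different classes are uncorrelated, so only the class of $j$ enters the regression. Within this class, the covariance matrix of the $\eta$'s is $\sigma_j^2(s)$ times a constant matrix. The regression coefficients are thus constant on $U$, and so is row $j$ of $M^\pi$. ∎

For a persistent pair, write $M_{U,\pi}(t)$ for this matrix. Its entries are regular in $t$.

**Proof of (a).** Consider only discs with rational center and radius, so that there are countably many pairs $(U,\pi)$. Let $Z$ be the set of $t$ at which at least one of the following occurs:

1. some $t_e$ is zero;
2. for some non-persistent pair, $M^\pi(\cdot\,;t)$ and $N^\pi(\cdot\,;t)$ are polynomial on $U$;
3. two different functions $M_{U,\pi}$ and $M_{U',\pi'}$ take the same value.

The second set is null by Lemma S2, applied to each pair and each degree. The other two sets are countable unions of zero sets of non-zero polynomials. So $Z$ is null.

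Suppose that, for some $t^*\notin Z$, the model $(\alpha,B_{t^*},D)$ has a different equivalent model. We find an edge that is reversible on every triangle.

Choose a rational disc $U_C$ in each cell $C$. Since $t^*\notin Z$, each pair $(U_C,\pi_C)$ is persistent. By Lemma S4, the polynomial matrix $M$ is constant on $U_C$, and hence on $C$. By (S3), it is constant on $\Omega$, and $M\neq I$. The functions $M_{U_C,\pi_C}$ thus all agree at $t^*$. Since $t^*\notin Z$, they are one and the same function $\mathbf M(t)$. We may therefore evaluate $\mathbf M(t)$, at any $t$, in any cell.

Fix a cell $C_1\subset K_1$. Its ordering is not topological for $G_{K_1}$, so Lemma S1 supplies an edge $k\to j$. By Lemma S4, $\beta_{jk}$ equals a constant $\bar\beta\neq0$ on $K_1$. Lemma S1 also gives, for all $t$,

$$
\mathbf M_{jj}(t)=1,\qquad \mathbf M_{jk}(t)=t_{jk}\bar\beta,
\tag{S4}
$$

and the following property.

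> **(S5)** If $v\neq j$ and $t_e=0$ for every edge $e$ leaving $v$, then $\mathbf M_{jv}(t)=0$.

By (S2), applied at $t^*$, the ratio $\sigma_k^2/\sigma_j^2$ is constant on $\Omega$.

Now take any triangle $K_2$, and a cell $C_2\subset K_2$ with ordering $\pi_2$. To *keep* a set of edges means to put $t_e=1$ on that set and $t_e=0$ elsewhere.

Keep only $k\to j$. By (S4), $\mathbf M\neq I$. So the edge belongs to $G_{K_2}$, and $j$ precedes $k$ in $\pi_2$. Evaluation in $C_2$ then gives $\mathbf M_{jk}=\beta_{jk}$, so $\beta_{jk}=\bar\beta$ on $K_2$.

Suppose that $G_{K_2}$ contains a longer directed path from $k$ to $j$. There are two cases.

*The path is backward for $\pi_2$.* Keep only this path. Evaluated in $C_2$, the entry $\mathbf M_{jk}$ is the product of the coefficients along the path, which is not identically zero. But $t_{jk}=0$, which contradicts (S4).

*The path is not backward.* Let $v$ be the first node along it that precedes $j$ in $\pi_2$, and note that $v\neq k$. Keep the edge $k\to j$ and the part of the path from $k$ to $v$. Let $g\not\equiv0$ be the product of the coefficients along that part. All predecessors of $j$ other than $v$ are isolated, so the residual of $X_j$ is

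$$
X_j-\frac{\bar\beta g\,\sigma_k^2}{\operatorname{Var}(X_v)}\,X_v .
$$

The error $\epsilon_v$ does not appear in $X_j$, and it has coefficient one in $X_v$. Hence $\mathbf M_{jv}\neq0$. But no kept edge leaves $v$, which contradicts (S5).

Thus $k\to j$ is reversible on $K_2$. Since $K_2$ was arbitrary, this contradicts the hypothesis of (a). ∎

**Proof of (b).** Non-zero scalings preserve reversibility, so we may take $B_t=B$. Let $k\to j$ be reversible on every triangle. By continuity and connectedness, $\beta_{jk}$ equals a single constant $\bar\beta\neq0$ on $\Omega$. Then

$$
c=\frac{\bar\beta\sigma_k^2}{\sigma_j^2+\bar\beta^2\sigma_k^2}
$$

is also a non-zero constant. Let $M$ be the constant matrix of the map

$$
\epsilon_j'=\epsilon_j+\bar\beta\epsilon_k,\qquad
\epsilon'_k=\epsilon_k-c\,\epsilon_j',\qquad
\epsilon_i'=\epsilon_i\quad(i\neq j,k).
$$

On a triangle $K$, let $S$ consist of the proper ancestors of $j$ other than $k$. Because there is no longer path from $k$ to $j$, the set $S$ is ancestral. It contains all parents of $k$, and all parents of $j$ except $k$.

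Let $\pi$ list $S$ in topological order, then $j$, then $k$, and then the remaining nodes in topological order. The residuals for $\pi$ are the $\epsilon_i'$, so $M^\pi=M$ on $K$. Hence $B'=I-M(I-B)$ equals $B^\pi$ on $K$ and is acyclic there. It is also continuous, and its degree is no larger than that of $B$.

The model $(M\alpha,B',MDM^\top)$ is equivalent to the true one, and it has $\beta'_{kj}=c\neq0$. Its two modified variances are $\sigma_j'^2=\sigma_j^2+\bar\beta^2\sigma_k^2$ and $\sigma_k'^2=\sigma_j^2\sigma_k^2/\sigma_j'^2$. These are constant multiples of $\sigma_j^2$ and $\sigma_k^2$. ∎

## S5 Proof of Corollary 1

Fix the configuration. The matrix $B$ is linear in the vector of active nodal values.

(a) Take a triangle $K$, a rational disc $U\subset K$, a degree $m$, and an ordering $\pi$ that places some $j$ before a parent $k$ in $G_K$. The edge $k\to j$ is active at a node $h$ of $K$. The function $\psi_h$ is a non-constant polynomial on $K$, so $\psi_h^+$ is not a polynomial on $U$. By Lemma S3, the probability that $B^\pi_{kj}$ agrees on $U$ with a member of $\mathcal P_m$ is zero.

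There are countably many such events. Outside their union, the ordering $\pi_C$ of any equivalent model is topological for the true graph on every cell. Hence $M=I$ on a dense set, and by continuity everywhere.

(b) With probability one, no edge has a constant coefficient on a triangle that contains it. Fix such a $B$. For a triangle $K$ and an ordering $\pi$ that is not topological for $G_K$, take $j$, $S$ and $k$ from Lemma S1. Define the linear map

$$
L(\alpha)=\sum_{i\notin S}A_{ji}\,\alpha_i\quad\text{on }K,
$$

which does not involve the variances. If $\alpha_k$ has degree exactly $d$ on $K$ and the other baselines vanish, then $L(\alpha)=\beta_{jk}\alpha_k$ has degree greater than $d$. So $\{\alpha:L(\alpha)\in\mathcal P_d\}$ is a proper linear subspace. With probability one, $\alpha$ avoids these finitely many subspaces.

For any variance fields, a rival that uses $\pi$ on a cell in $K$ has $\alpha_j'=L(\alpha)$ there, by Lemma S1. Its baseline would then have degree greater than $d$. All rival orderings are therefore topological for the true graphs, and $M\equiv I$. ∎

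## S6 Proof of Theorem 3

Fix $K$ and take expectations conditional on $s\in K$. Let $R_m$ and $\Gamma=R_d-R_{3d}\geq0$ be the population versions of $\widehat R_m$ and $\widehat\Gamma$.

The regressors are linearly independent in $L^2$. Indeed, if $a+\sum_kc_kX_k=0$ almost surely, its variance given $s$ vanishes. This forces the polynomials $c_k$, and then $a$, to vanish on a set of positive Lebesgue measure, and hence identically. The second moments are polynomials in the active nodal values, so $\Gamma(\ell,W)$ is a regular function of these values.

Let $W$ be ancestral in $G_K$ and let $\ell\in W$.

*Suppose that $\ell$ has no child in $W$.* Then no $X_k$ with $k\in W\setminus\{\ell\}$ involves $\epsilon_\ell$, so $\epsilon_\ell$ is orthogonal to the regressors of every degree. Also, $X_\ell-\epsilon_\ell$ lies in the span of the degree-$d$ regressors. Thus $\Gamma(\ell,W)=0$, and the degree-$d$ population fit is the true equation of $\ell$.

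*Suppose that $\ell$ has a child $j\in W$.* We show that $\Gamma(\ell,W)$ is not identically zero as a function of the active values. Let $f=\psi_h$ for a node $h$ of $K$ at which $\ell\to j$ is active. Set $\beta_{j\ell}=\tau f$, and set all other coefficients to zero.

Rescaling $X_j$ does not change $\Gamma$, and $X_j/\tau\to fX_\ell$ in $L^2$ as $\tau\to\infty$. The limiting regressors are $\phi$, $\phi fX_\ell$ and $\phi X_i$, for monomials $\phi$ and $i\in W\setminus\{j,\ell\}$. They are again linearly independent. Hence $\Gamma$ converges to the value $\Gamma_\infty$ computed from them. The limiting degree-$d$ residual is

$$
Y=(1-c_jf)X_\ell-a-\sum_ic_iX_i,\qquad a,c_j,c_i\in\mathcal P_d .
$$

If $\Gamma_\infty=0$, then $Y$ is orthogonal to all limiting regressors of degree $3d$. Their span contains

$$
f^2Y=f(1-c_jf)\cdot fX_\ell-f^2a-\sum_if^2c_iX_i ,
$$

so $\mathbb E(f^2Y^2)=0$. On the other hand,

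$$
\mathbb E(f^2Y^2\mid s)\geq f^2(1-c_jf)^2\sigma_\ell^2 .
$$

The right side is positive almost surely, because $f$ is non-constant and so $f(1-c_jf)$ is a non-zero polynomial. This contradiction shows that $\Gamma_\infty>0$.

There are finitely many triples $(K,W,\ell)$. So, for almost every choice of active values and for every ancestral $W$, we have $\Gamma(\ell,W)=0$ exactly when $\ell$ has no child in $W$. By the law of large numbers, all the $\widehat\Gamma$ converge almost surely to their population values. Removing a node with no child in $W$ leaves an ancestral set. By induction, almost surely for all large $n$, the procedure removes such a node at every step.

In each of the finitely many corresponding regressions, the product of a regressor with $\epsilon_\ell$ has mean zero and finite variance, and the Gram matrix converges to an invertible limit. The fitted polynomial coefficients therefore have error $O_P(n^{-1/2})$. With probability tending to one, the threshold $n^{-1/4}$ removes exactly the polynomials that are truly zero. Since the triangles are bounded, the same rate holds uniformly in $s$. ∎
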